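# Clustering Financial Time Series with the Ward Method: Is log N Long Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ward method has been recommended for clustering $N$ assets from their correlations, because in simulations it needs shorter time series than Single or Average Linkage. We show that this ranking is reversed when a small cluster sits next to a large one. In a Gaussian block model with weak correlation $\rho$ and smallest block of size $m$, the critical length for Ward is of order $(\log N+\log^3N/m^2)/\rho^2$, under a mild condition on the largest block. Order $\log N/\rho^2$ always suffices for the other two methods. The cause is that the Ward dendrogram of pure noise has height of order $\log^{3/2}N$. For fixed correlations and bounded $m$, the cubic lower bound persists up to a factor $\log\log N$, for any continuous distribution of returns.

## 1 Introduction

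A correlation matrix estimated on a short window is noisy, and one estimated on a long window is out of date. A practitioner who clusters $N$ assets therefore wants the algorithm that needs the fewest observations $T$. Marti et al. [2016] studied this question in the Hierarchical Correlation Block Model (HCBM). They showed that $T\gg\log N$ suffices for space-conserving algorithms such as Single, Complete and Average Linkage. Their guarantee for Ward is much weaker. With contrast $\rho$ and largest cluster of size $n$, it tolerates entrywise errors of $\rho/(1+2n)$, which calls for $T$ of order $n^2\log N/\rho^2$. Yet Ward converged fastest in their simulations, and they recommended it. They also asked how its critical length behaves as $\rho\to0$.

Other work leaves this gap open. Borysov et al. [2014], Kimes et al. [2017] and Zhao et al. [2020] give sufficient conditions for Ward to separate Gaussian components. Großwendt et al. [2019] prove recovery when the distances between centres exceed $2+2\sqrt{2\nu}$ cluster radii, where $\nu$ is the ratio of cluster sizes. Balcan et al. [2014] give a noiseless unbalanced instance on which Ward fails. For Single Linkage on independent Gaussian similarities, Ghoshdastidar et al. [2019] show that the critical signal-to-noise ratio has order $\sqrt{\log N}$. Bunea et al. [2020] obtain minimax rates for variable clustering, using other estimators. We know of no lower bound beyond $\log N$ for Ward in a model where it is consistent.

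In this work we determine how far the guarantee for Ward can be improved. As $\rho\to0$, the factor $n^2$ can be replaced by $1+\log^2N/m^2$, where $m$ is the size of the smallest cluster, and this order is optimal (Theorem 3). We also show that $T\gg\log N$ is not enough for Ward at fixed correlations (Theorem 4).

The exponent has an informal explanation. Inside a large block, Ward doubles the size of its clusters about $\log N$ times. Each round selects the best of polynomially many partners, which raises the merging cost by about $\sqrt{\log N}$ standard errors. A small block must stay isolated while these increments add up. Section 4 proves the resulting order without assuming that merges come in rounds.

## Notations

- $N$ is the number of assets and $T$ the number of observations.
- $a,b,u$ are the sizes of the sets $A,B,U$.
- $S(A,B)=\sum_{i\in A,j\in B}S_{ij}$ for a symmetric matrix $S$.
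- The *size class* of $A$ is $\lfloor\log_2a\rfloor$.
- A *noise matrix* $G$ is symmetric, with zero diagonal and independent $\mathcal N(0,1)$ entries above it.
- $Z$ is a standard Gaussian variable, and $x_+=\max(x,0)$.
- $L=10\sqrt{\log N}$, so that $\exp(-L^2/4)=N^{-25}$.
- $c,C$ are positive absolute constants that may change from line to line, and $N$ is large enough.
- Sums over $A\ne B$ run over ordered pairs.

## 2 The Correlation Block Model

### 2.1 Blocks and recovery

An HCBM is a correlation matrix with nested partitions such that pairs separated at a finer level are more correlated than pairs separated at a coarser level. The gaps between levels are its *contrasts*. We observe $T$ independent copies of $(X_1,\dots,X_N)$ and form the Pearson or Spearman matrix $\hat R$. Both are Gram matrices of $N$ unit vectors in $\mathbb R^T$.

Our main example is the *uniform model*. It is Gaussian with blocks $V_1,\dots,V_K$, $K\ge2$, and has correlation $\rho$ within blocks and $0$ between them. The largest block has size $n\ge2$ and the smallest has size $m$.

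**Definition 1.** An agglomerative algorithm *recovers* a partition if its current clusters form that partition at some step.

Space-conserving algorithms recover a partition whenever every estimated correlation within its clusters exceeds every one between them [Marti et al., 2016, Proposition 3].

### 2.2 Weak correlations

**Proposition 1.** *In the uniform model, fix the blocks and $\tau>0$. Let $T=\lceil\tau/\rho^2\rceil$ and $\rho\to0$. Then $\sqrt T(\hat R-I)+\mu I$ converges in law to*
$$G+\mu\sum_{i=1}^K\mathbf 1_{V_i}\mathbf 1_{V_i}^\top,$$
*where $\mu=\sqrt\tau$ for Pearson and $\mu=3\sqrt\tau/\pi$ for Spearman.*

*Proof.* At $\rho=0$, the statistic $\sqrt T\hat R_{ij}$ is, up to $o_p(1)$, the sum of $\varphi(X_i)\varphi(X_j)$ over the observations divided by $\sqrt T$. Here $\varphi(x)=x$ for Pearson and $\varphi(x)=\sqrt{12}(\Phi(x)-1/2)$ for Spearman. These products are orthonormal for $i<j$. The score at $\rho=0$ is the sum of $X_iX_j$ over pairs in a common block. By Le Cam's third lemma [van der Vaart, 1998], the limiting mean of these pairs is shifted by $\sqrt\tau(\mathbf E[Z\varphi(Z)])^2=\mu$, and the other means remain zero. $\square$

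## 3 The Ward method

### 3.1 Heights and excesses

Let $S$ be a symmetric matrix indexed by a set $V$. For disjoint $A,B$, put
$$q_A=\frac{S(A,A)}a,\qquad \gamma_{AB}=\frac{S(A,B)}{\sqrt{ab}},\qquad D(A,B)=q_A+q_B-q_{A\cup B}.$$
Ward starts from singletons and repeatedly merges a pair of least cost $D$. For a Gram matrix, $D(A,B)$ is $ab/(a+b)$ times the squared distance between the centroids. For $S=\hat R$, this is the usual algorithm on the distances $(1-\hat R_{ij})/2$, with all costs doubled. Replacing $S$ by $\alpha S+\beta I$, with $\alpha>0$, does not change the merges.

If $U$ is a disjoint union of sets $A$, and $v_A=\sqrt{a/u}$, then
$$q_U=\sum_Av_A^2q_A+\sum_{A\ne B}v_Av_B\gamma_{AB}.\tag{1}$$

At height $t$, define the *excess* $e_A=q_A-t$ and the *slack*
$$\sigma_t(A,B)=(a+b)(D(A,B)-t)=be_A+ae_B-2\sqrt{ab}\,\gamma_{AB}.\tag{2}$$
The recursion of Lance and Williams [1967] becomes
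$$\sigma_t(A\cup A',B)=\sigma_t(A,B)+\sigma_t(A',B)+b\,(t-D(A,A')).\tag{3}$$
This gives the classical *reducibility* property: if $A$ and $A'$ both have cost greater than $t$ with $B$, and merge at cost at most $t$, then their union has cost greater than $t$ with $B$. It also shows that the successive costs $h_1,h_2,\dots$ are nondecreasing. We call the last one $H$.

Let $P_t$ be the partition after all merges of cost at most $t$. Its slacks at height $t$ are positive. Write $k(t)=|P_t|$ and $E(t)=\sum_{A\in P_t}e_A$.

**Proposition 2.**

*(i) If $A,B$ merge at height $t$, then $e_{A\cup B}=e_A+e_B$. If also $e_A,e_B\ge0$, then $\sqrt{e_Ae_B}\le\gamma_{AB}$.*

*(ii) If distinct $A,B\in P_t$ share a size class and have excess at most $x$, where $x>0$, then $\gamma_{AB}<3x/2$.*

*(iii) $E(t)=q_V-t+\sum_i(h_i-t)_+$. In particular, $E$ is continuous and $E'=-k$ between merges.*

*Proof.* For (i), use $D(A,B)=t$, then (2) and the arithmetic-geometric mean inequality. For (ii), positivity of (2) gives $2\gamma_{AB}<x(\sqrt{a/b}+\sqrt{b/a})<3x$. For (iii), each merge lowers $\sum_Aq_A$ by its cost. $\square$

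### 3.2 An exact separability condition

Say that $S$ has *no ties* if distinct pairs $\{A,B\}$ have distinct costs. This holds almost surely for a noise matrix plus a fixed matrix, since the costs have distinct linear parts.

**Proposition 3.** *Suppose there are no ties. Partition $V$ into sets $V_i$, and let $P^i_s$ come from running Ward on $V_i$ alone. Every $V_i$ is a union of clusters of $P_t$ if and only if*
$$D(A,B)>s\quad\text{for all }s\le t,\ i\ne j,\ A\in P_s^i,\ B\in P_s^j.$$
*In that case $P_s=\bigcup_iP_s^i$ for all $s\le t$.*

*Proof.* Until its first merge across parts, the full run performs the merges of the separate runs in order of cost. If no merge across parts occurs up to height $t$, the condition is positivity of the slacks. Otherwise the first such merge has cost $s\le t$ and joins two clusters of $\bigcup_iP_s^i$, violating the condition. $\square$

## 4 The height of the Ward dendrogram

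By Proposition 2(iii), $E$ decays at a relative rate equal to the inverse of the mean excess. We can therefore estimate $H$ by estimating excesses.

### 4.1 Arbitrary data

We need a bound for spherical codes. It follows from a moment argument in the style of Sidelnikov [1974], included here for completeness.

**Proposition 4.** *Let $1\le r\le T$ be an integer and $\eta=\sqrt{r/(6T)}$. If $p$ unit vectors in $\mathbb R^T$ have pairwise inner products at most $\eta/2$, then $p\le3\eta^{-(2r+1)}$.*

*Proof.* Let $\xi$ be the inner product of two independent uniform choices among the vectors. The bound of Welch [1974] gives
$$\mathbf E\xi^{2r}\ge\binom{T+r-1}{r}^{-1}\ge\eta^{2r}.$$
For $j=2r+1$ we have $\mathbf E\xi^j\ge0$, since entrywise powers of a Gram matrix are positive semidefinite. Hence
$$\eta^j\le\mathbf E|\xi|^j\le2\,\mathbf E\xi_+^j\le2(\eta/2)^j+2/p,$$
and $j\ge3$ gives the claim. $\square$

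We apply this to one size class at a time. Bateni et al. [2025] use the same grouping to pack Ward clusters in low dimension.

**Theorem 1.** *Let $n$ be large enough and $\log n\le T\le\log^3n$. For any $n$ distinct points of $\mathbb R^T$ and any tie-breaking rule,*
$$\log\frac H{h_1}\ge c\sqrt{\frac{\log^3n}{T\log\log n}}.$$

*Proof.* Centre the points and let $S$ be their Gram matrix. Then $q_V=0$ and all $q_A\ge0$. Take $r=\lfloor\log n/(10\log\log n)\rfloor$ in Proposition 4, and put $\varepsilon=\eta/6$. We have $\eta^{-2}\le\log^3n$, so $\eta^{-(2r+1)}\le n^{0.3}\log^{3/2}n$.

Fix $t>0$. At most one cluster of $P_t$ has $q_A\le t/2$, because $t<D(A,B)\le q_A+q_B$. Consider the other clusters with excess at most $\varepsilon t$. Within a size class, Proposition 2(ii) bounds the cosine between their centroids by
$$\gamma_{AB}/\sqrt{q_Aq_B}<3\varepsilon=\eta/2.$$
Summing Proposition 4 over classes, at most $M=n^{1/3}$ clusters have excess at most $\varepsilon t$. Every excess is at least $-t$, so
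$$E(t)\ge\varepsilon t\,k(t)-2Mt.$$
This implies $(t^{1/\varepsilon}E)'\ge-(2M/\varepsilon)t^{1/\varepsilon}$. Letting $t\uparrow h_1$ also gives $E(h_1)\ge h_1(\varepsilon n-2M)$. Integrating up to $H$, where $E(H)=-H<0$, yields
$$(H/h_1)^{1+1/\varepsilon}\ge\frac{\varepsilon n}{2M}-1\ge\sqrt n.$$
Thus $\log(H/h_1)\ge(\varepsilon/4)\log n$. $\square$

### 4.2 Gaussian noise

For the rest of Section 4, $S=G$ is a noise matrix of size $n$, with $2\le n\le N$.

**Theorem 2.** *With probability at least $1-N^{-20}$, we have $H\le CL^3$ and, if $n\ge\sqrt N$, also $H\ge cL^3$.*

Taking $N=n$ shows that the last merge has height of order $\log^{3/2}n$. The difficulty is that the clusters depend on $G$. Two monotonicity properties control this dependence, one from above and one from below.

**Proposition 5.**

*(i) Condition on the first $r$ merges and on all entries inside the resulting clusters. The array $(\gamma_{AB})$ over pairs of these clusters is stochastically dominated by an array of independent standard Gaussians.*

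*(ii) Let $\mathcal E_{U,j}$ be the event that $U$ is a union of at most $j$ clusters of some $P_t$. For $z>0$,*
$$\mathbf P(\mathcal E_{U,j},\ q_U<-z)\le\mathbf P(\mathcal E_{U,j})\exp(-z^2/4).$$

*Proof.* (i) Fix a candidate sequence of merges and the entries inside its final clusters. The costs of these merges are then fixed. Every competing cost is either fixed or decreasing in the remaining entries. The event that Ward follows the sequence is therefore decreasing in those entries. By the inequality of Harris [1960], under a product measure it is nonpositively correlated with every increasing event. Before conditioning on it, the $\gamma_{AB}$ are independent standard Gaussians.

(ii) We may assume $u\ge2$. Add $\delta>0$ to every off-diagonal entry in $U\times U$. We claim that this preserves $\mathcal E_{U,j}$, ties aside.

Let $t$ witness the event, and let $P^1,P^2$ be the original separate runs on $U$ and $V\setminus U$. Costs inside $U$ fall by exactly $\delta$, and costs inside $V\setminus U$ are unchanged. Costs between the two parts do not fall, so for $s\le t$ the new costs between $P^1_s$ and $P^2_s$ exceed $s$.

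The new run on $U$ at height $s$ is $P^1_{s+\delta}$. It arises from $P^1_s$ by merges of new cost at most $s$. By reducibility, its costs with $P^2_s$ still exceed $s$. By Proposition 3, $U$ is a union of $|P^1_{t+\delta}|\le j$ clusters at height $t$, which proves the claim.

Condition on the component of $G$ orthogonal to this perturbation. The remaining coordinate is $q_U$, a centred Gaussian of variance at most $2$. The event $\mathcal E_{U,j}$ is increasing in it, so Harris's inequality applies again. $\square$

A *level family* of a partition $P$ is a set $\mathcal L=\{A\in P:q_A\le r\}$ with $r\in\mathbb R$. Let $\kappa(\mathcal L)$ be its largest number of members in one size class. Put $\psi(\theta)=\mathbf E(Z-\theta)_+$.

**Proposition 6.** *With probability at least $1-N^{-20}$, the following hold for every partition $P$ visited by Ward and every level family $\mathcal L$ of $P$.*

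*(G1) $|q_V|\le L$, and $\gamma_{AB}<L$ for distinct $A,B\in P$.*

*(G2) $q_U\ge-L\sqrt j$ for every union $U$ of $j$ clusters of $P$.*

*(G3) For all nonnegative weights $(v_A)_{A\in\mathcal L}$,*
$$\sum_{A\ne B}v_Av_B\gamma_{AB}\le\big(2\sqrt{|\mathcal L|}+L\big)\sum_Av_A^2.$$

*(G4) For the members of $\mathcal L$ in any one size class, with union $U$ and $v_A=\sqrt{a/u}$, and every integer $1\le\theta\le N$,*
$$\sum_{A\ne B}v_Av_B\big(\min(\gamma_{AB},\theta)+\psi(\theta)\big)\le L.$$

*(G5) For every $A\in P\setminus\mathcal L$ and integer $1\le u\le N$, with $z_B=\frac12L^3\sqrt{b/u}$,*
$$\sum_{B\in\mathcal L}(2z_B\gamma_{AB}-z_B^2)_+\le C\kappa(\mathcal L)+L^2.$$

*Proof.* In any run, $\mathcal E_{U,j}$ holds for at most $N^{j+1}$ sets $U$. By Proposition 5(ii), (G2) fails with probability at most $\sum_{j\ge1}N^{j+1-25j}$. The bound on $q_V$ is a Gaussian tail bound.

Each remaining assertion has at most $N^4$ cases. Each case bounds an increasing function of $(\gamma_{AB})$, and that function is determined by the conditioning in Proposition 5(i). It suffices to show that each case fails with probability at most $\exp(-L^2/4)$ for independent Gaussians. This is immediate for (G1).

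A $\sqrt2$-Lipschitz function of standard Gaussians exceeds its mean by $L$ with probability at most $\exp(-L^2/4)$. For (G3), apply this to the top eigenvalue, whose mean is at most $2\sqrt{|\mathcal L|}$ [Davidson and Szarek, 2001]. For (G4), apply it to the displayed sum, whose mean is zero.

For (G5), let $f=(2zZ-z^2)_+$. It vanishes unless $Z>z/2$, and then $f\le\min(2zZ,Z^2)$. Therefore
$$\mathbf E\exp(f/4)-1\le\mathbf E[(f/4)\exp(f/4)]\le z\exp(-z^2/16).$$
The $z_B$ grow geometrically with the size class, so these bounds sum to at most $C\kappa(\mathcal L)$. Chernoff's inequality finishes the proof. $\square$

The rest of the argument is deterministic, given (G1)–(G5).

**Proposition 7 (Few clusters have small excess).** *Let $t\le800L^3$, and let $1\le x\le L+1$ be an integer. At most $CL^3\exp(16x^2)$ clusters of $P_t$ in each size class have excess at most $x$. Their total number is at most $CL^5\exp(16x^2)$.*

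*Proof.* Suppose a class has $j\ge2$ such clusters, with union $U$. By Proposition 2(ii), truncation at $\theta=2x$ does not change their $\gamma_{AB}$. Also $v_Av_B\ge1/(2j)$. Combining (1), (G2) and (G4),
$$-L\sqrt j\le q_U\le t+x+L-\psi(2x)\,j/4.$$
Hence $j\le CL^3/\psi(2x)^2$. Finally,
$$\psi(2x)\ge\mathbf P(2x+1<Z<2x+2)\ge c\exp(-8x^2),$$
and there are at most $L^2$ size classes. $\square$

### 4.3 Proof of the lower bound in Theorem 2

Take $x=\lfloor L/100\rfloor$, so that $\exp(16x^2)\le N^{0.16}$. For $t\le L^3$, every excess is at least $-L-L^3$ by (G2). Proposition 7 then gives $E(t)+N^{1/5}\ge x\,k(t)$. Consequently,
$$(E+N^{1/5})'\ge-(E+N^{1/5})/x.$$
By (G1), $P_{-L}$ consists of singletons, so $E(-L)=nL\ge\sqrt N$. At the last merge, $E(H)=q_V-H\le2L$. Thus either $H>L^3$, or
$$H+L\ge x\log\frac{\sqrt N}{2N^{1/5}}\ge cL^3.\qquad\square$$

### 4.4 Proof of the upper bound in Theorem 2

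Put $t_1=781L^3$. We may assume $H>t_1$. We show that few clusters remain at height $t_1$, and that none of them has a large $q_A$.

**Step 1: $k(t_1)\le CL^6$.** Fix an integer $1\le x\le L$. Put $y=2L^2/x$, so that $y\ge x+1$, and let
$$F(t)=\sum_{A\in P_t}(e_A-y)_+.$$
We have $F(-L)=0$. The function $F$ can increase only at a merge with $e_A\ge e_B>0$ and $e_A+e_B>y$. By Proposition 2(i) and (G1), such a merge has $e_B\le2L^2/y=x$. It raises $F$ by at most $x$.

To count these merges in an interval $(s,s+1]$, mark the clusters with $q\le s+1+x$. In this interval, two unmarked clusters merge into an unmarked one, so the number of marked clusters never increases. A merge that raises $F$ consumes a marked cluster and produces an unmarked one. By Proposition 7 at height $s$, there are at most $CL^5\exp(16(x+1)^2)$ such merges.

Summing over intervals gives, for $t\le t_1$,
$$F(t)\le CL^8\exp(65x^2)\le E_x/2,\qquad\text{where }E_x=L^9\exp(65x^2).$$
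Since $E\le yk+F$, we get $E'\le-xE/(4L^2)$ whenever $E\ge E_x$. The descent of $E$ from $E_{x+1}$ to $E_x$ therefore takes a height of at most
$$\frac{4L^2\cdot65(2x+1)}x\le780L^2.$$
As $E(-L)\le NL\le E_{\lfloor L\rfloor+1}$, it follows that $E(780L^3)\le E_1$. Proposition 2(iii) gives $E(t_1)\ge-L-t_1$. Since $k$ is nonincreasing,
$$L^3k(t_1)\le E_1+L+t_1\le CL^9.$$

**Step 2: $q_W\le CL^3$ for every $W\in P_{t_1}$.** We may assume that $W$ has excess at least $L^3$. Descend the dendrogram from $W$, always choosing the child with larger $q$. Let $A_t$ be the member of this chain in $P_t$. Let $s_0$ be the least height such that $A_t$ has excess at least $L^3$ throughout $[s_0,t_1]$.

By Proposition 2(i), each merge of the chain in this range raises $q$ by at most $2L^2/L^3\le1$. The excess just before $s_0$ is below $L^3$, so $q_{A_{s_0}}\le s_0+L^3+1$.

Cut $[s_0,t_1]$ at the integers and wherever $A_t$ changes size class. There are at most $CL^3$ pieces, and $q$ rises by at most $1$ at each endpoint. It remains to show that $q$ rises by at most $C$ within a piece $[s,s')$.

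Let $A=A_s$ and $U=A_t$, with $t\in[s,s')$. Then $u<2a$. Take another cluster $B\in P_s$ contained in $U$, and follow the slack between the clusters containing $A$ and $B$. It falls at rate at most $u$ between merges, and by (3) its jumps are nonnegative. It reaches zero within one unit of height. Hence $\sigma_s(A,B)\le2a$. With $z=\sqrt{b/a}$, equation (2) gives, at height $s$,
$$e_B\le2+2zL-z^2L^3\le3.$$
All these clusters $B$ thus belong to the level family $\mathcal L=\{B\in P_s:e_B\le3\}$. By Proposition 7, $\kappa(\mathcal L)\le CL^3$ and $|\mathcal L|\le CL^5$.

Write $v_B=\sqrt{b/u}$ and $z_B=L^3v_B/2$. Applying (1) and (G3), and then (G5),
$$
\begin{aligned}
q_U-q_A&\le\sum_{B}\Big[2v_B(\gamma_{AB})_+-v_B^2\big(L^3-3-CL^{5/2}\big)\Big]\\
&\le\frac2{L^3}\sum_{B\in\mathcal L}(2z_B\gamma_{AB}-z_B^2)_+\le C.
\end{aligned}
$$

**Step 3: the last merge.** It joins two sets $U,U'$, each a union of clusters of $P_{t_1}$. By (1), (G3) and the first two steps,
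$$q_U,\,q_{U'}\le CL^3+2\sqrt{k(t_1)}+L\le CL^3.$$
Therefore $H=q_U+q_{U'}-q_V\le CL^3$. $\square$

## 5 Rates of convergence

### 5.1 The critical length for weak correlations

In the uniform model, let $p(\tau)$ be the limit as $\rho\to0$ of the probability that Ward recovers the blocks from $\lceil\tau/\rho^2\rceil$ observations. The run is locally constant at matrices without ties. So this limit exists, and equals the recovery probability for the matrix in Proposition 1.

**Theorem 3.** *Put*
$$\tau^*=\log N+\frac{\log^3N}{m^2}.$$
*For both Pearson and Spearman correlations, the following hold as $N\to\infty$, uniformly in the block sizes.*

*(a) If $\tau\ge C\tau^*$, then $p(\tau)\to1$.*

*(b) If $\sqrt N\le n\le N-\sqrt N$ and $\tau\le c\tau^*$, then $p(\tau)\to0$.*

*Proof.* Let $q$ and $e$ refer to the noise $G$. Adding the signal leaves costs within a block unchanged, and adds $2\mu ab/(a+b)$ to costs between subsets of different blocks. Let $H^*$ be the largest final height of the separate runs on the blocks. By Proposition 3 and (2), Ward recovers the blocks if and only if
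$$\frac{e_A}a+\frac{e_B}b-\frac{2G(A,B)}{ab}+2\mu>0\tag{4}$$
for every $t\le H^*$ and all $A,B$ present at height $t$ in different separate runs.

With probability tending to one, all $|G_{ij}|<L$ and Theorem 2 holds in every block. Then (4) is automatic for $t<-L$. For $t\ge-L$, the bound $|q_A|\le(a-1)L$ gives $e_A/a\le L$.

(a) If $A$ is not a whole block, its separate run contains another cluster $A'$. Their slack is positive, so
$$\frac{e_A}a>\frac{2G(A,A')}{aa'}-\frac{e_{A'}}{a'}\ge-3L.$$
If $A$ is a whole block, then $e_A/a\ge-L-CL^3/m$. Thus (4) holds when $\mu>4L+CL^3/m$, which follows from $\tau\ge C\tau^*$.

(b) Now $H^*\ge cL^3$. In (4), take $t=H^*$, let $B$ be a smallest block, and let $A$ be another block. The left side is at most $4L-cL^3/m+2\mu$. Ward therefore fails if
$$2\mu\le cL^3/m-4L.\tag{5}$$

It also fails if $\mu\le0.3\sqrt{\log N}$. To see this, note that there are at least $N^{3/2}/2$ entries between blocks. With probability tending to one, their maximum $G_{ij}$ exceeds $1.72\sqrt{\log N}$. The within-block entries are independent of the choice of $i,j$. So, with probability tending to one, those in rows $i$ and $j$ are all below $1.42\sqrt{\log N}$.

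Take $t=\mu-G_{ij}$, which is below $-1.42\sqrt{\log N}$. By reducibility, $i$ and $j$ are still singletons in their separate runs at height $t$. For this pair the left side of (4) is zero, so Ward fails.

If $\tau\le c\tau^*$ with $c$ small enough, then either (5) holds or $\mu\le0.3\sqrt{\log N}$. $\square$

For comparison, $\tau\ge18\log N$ suffices for every space-conserving algorithm, whatever the block sizes. Indeed, with probability tending to one, $\max|G_{ij}|<2.01\sqrt{\log N}<\mu/2$. In the range of Theorem 3(b), Ward matches this order exactly when its smallest block has at least order $\log N$ assets. For bounded $m$, it needs a window longer by a factor of at least order $\log^2N$.

### 5.2 Fixed correlations

The next result needs neither Gaussian returns nor a vanishing contrast.

**Theorem 4.** *Fix $\Delta>0$. Consider returns with continuous margins whose Spearman matrix is an HCBM, with contrasts at least $\Delta$ and off-diagonal entries at most $1-\Delta$. Suppose one of its partitions has a cluster of size $n\ge\sqrt N$ and another of size $m$. If $N\to\infty$ and*
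$$\log N\ll T\ll\frac{\log^3N}{\log^2(2m)\,\log\log N},$$
*then, with probability tending to one, every space-conserving algorithm recovers this partition from the Spearman matrix and Ward does not.*

*Proof.* Hoeffding's inequality for U-statistics bounds the largest entrywise error of $\hat R$ by $O_p(\sqrt{\log N/T})$, as in Liu et al. [2012]. With probability tending to one it is below $\Delta/2$. This proves the first claim.

Suppose that, on this event, Ward recovers the partition. Let $A$ and $B$ be the clusters of sizes $n$ and $m$. The merges inside $A$ form a Ward run on $n$ unit vectors of $\mathbb R^T$. Its first cost satisfies $h_1\ge\Delta/2$. Since costs are nondecreasing, its last satisfies $H\le D(A,B)\le4m$. Theorem 1 gives
$$\log\frac{8m}\Delta\ge c\sqrt{\frac{\log^3n}{T\log\log n}},$$
which contradicts the upper bound on $T$ for large $N$. $\square$

For example, take the uniform model with $\rho=0.7$, blocks of sizes $N-5$ and $5$, and $T=\lceil\log^2N\rceil$. Its population matrix satisfies the Ward separability condition of Marti et al. [2016]. Nevertheless, the recovery probability tends to one for Single Linkage and to zero for Ward.

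## 6 Discussion

The results are asymptotic, and we have not optimised the constants. They do not contradict the good performance of Ward in the simulations of Marti et al. [2016], where $N=265$ and $m=5$. Three questions remain open.

- The matching upper bound is proved only when $\rho\to0$ before $N\to\infty$. At fixed $\rho$ we prove only a lower bound. We expect order $\log^3N$ for bounded $m$ in the uniform model.
- If Ward doubled its clusters in exact rounds, the noise height would be asymptotic to $\frac{2\sqrt2}{3\log2}\log^{3/2}n$. This constant is a conjecture, and Theorem 2 gives only the order.
- Theorem 3 concerns one level with constant correlations. In deeper hierarchies, the noise height interacts with the population costs of the upper levels.

For practice, the size of the smallest cluster matters when choosing a window. A length calibrated for Ward on balanced clusters can be too short by an unbounded factor once the market contains a very small sector.
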